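# A Short Convergence Proof for Filtering Methods with Discrete Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Groetsch and Vogel on the convergence of monotone filtering methods for first kind integral equations with sampled data and white noise. We assume, as they do, that the discrete eigenvalues are uniformly comparable to the continuous ones and that the discrete coefficients of the solution converge. The proof consists of expanding a square and discarding nonnegative terms. It dispenses with their other assumptions on the discretization and with the Nashed–Wahba theorem. The original argument includes a scaling of the equation, which we make part of the statement. We show that this scaling can be omitted for concave filters and for polynomially or exponentially decaying eigenvalues, but not in general.

## 1. Introduction

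Let $I$ and $J$ be compact intervals and let $k$ be a real continuous function on $J\times I$. We wish to recover $x$ in the equation

$$
(Kx)(s):=\int_I k(s,t)\,x(t)\,dt=g(s),\qquad s\in J, \tag{1}
$$

from $n$ noisy values of $g$. Suppose that $K:L^2(I)\to L^2(J)$ has the singular system $\{\varphi_i,\psi_i;\mu_i\}$, with $\mu_1\ge\mu_2\ge\cdots>0$, and put $\lambda_i=\mu_i^2$. We take (1) to be solvable and write $x=K^\dagger g$ for its solution of least norm. This solution lies in the closed span of the $\varphi_i$, so that

$$
\|x\|^2=\sum_{i=1}^\infty (x,\varphi_i)^2. \tag{2}
$$

Inverting $K$ requires division by the small numbers $\mu_i$, and a filtering method damps the terms in which this is harmful. By a *filter* we mean a family of nondecreasing functions $w_\alpha:(0,\infty)\to[0,1]$ such that $w_\alpha(\lambda)\to1$ as $\alpha\to0$ for each $\lambda>0$. Three examples are standard. Tikhonov regularization has $w_\alpha(\lambda)=\lambda/(\lambda+\alpha)$. For truncation of the singular value expansion, $w_\alpha$ is the indicator function of $(\alpha,\infty)$. Landweber iteration with $m=\lfloor1/\alpha\rfloor\ge1$ steps, applied to an operator of norm at most one, has $w_\alpha(\lambda)=1-(1-\lambda)^m$, which we extend by the value $1$ for $\lambda>1$.

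For sampled noisy data, Tikhonov's method was studied by Wahba [9] and Lukas [5], and truncation by Vogel [8]. Groetsch and Vogel [3] treated all filters together by means of the condition

$$
\alpha\to0\quad\text{and}\quad\sum_{i=1}^n \frac{w_\alpha(\lambda_i)^2}{\lambda_i}=o(n)\qquad(n\to\infty). \tag{3}
$$

Among later works, Bissantz, Hohage, Munk and Ruymgaart [1] obtain rates for general filters under smoothness assumptions on $x$. Harrach, Jahn and Potthast [4] prove mean square convergence under different hypotheses on the discretization and the parameter, using convergence of eigenspaces and approximation of $x$ by finitely many eigenvectors.

The proof in [3] compares the filtered approximation with the minimum norm solution of the noiseless discrete problem. This produces two deterministic errors. One is handled by a theorem of Nashed and Wahba [6], for which the sampling points are assumed dense. The other is handled by dominated convergence. That is the usual tool for a fixed operator (see, e.g., [2]), but here the singular functions vary with $n$, and a dominating sequence has to be assumed.

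We compare the approximation directly with $x$. The expected square error is then $\|x\|^2$, minus a sum of nonnegative terms, plus the variance. Convergence requires only a *lower* bound for that sum, and finitely many of its terms provide one. Both of the steps just described disappear, together with their hypotheses. The device is the classical one behind Fatou's lemma and the Radon–Riesz theorem (see [7]). The computation and estimate of the variance are the same as in [3].

One point in the statement of the theorem needs care. The proof of Theorem 2 of [3] scales the equation so that the discrete eigenvalues do not exceed the numbers $\lambda_i$ in (3), but the statements there do not mention this. In Section 2 we prove the theorem with that scaling made explicit. In Section 3 we remove the scaling in a range of cases that includes every application in [3], and we show by an example that the unscaled statement is false in general.

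## 2. Convergence for Sampled Noisy Data

For each $n$ choose points $s_1<\dots<s_n$ in $J$. Give $\mathbb R^n$ the inner product $\langle\mathbf u,\mathbf v\rangle=n^{-1}\sum_j u_jv_j$, and define $K_nu=((Ku)(s_j))_{j=1}^n$. The observations are

$$
\mathbf d=K_nx+\boldsymbol\varepsilon,\qquad E\varepsilon_j=0,\qquad E\varepsilon_j\varepsilon_l=\sigma^2\delta_{jl}.
$$

Let $\{\varphi_{in},\psi_{in};\mu_{in}\}_{i=1}^n$ be a singular system for $K_n$, and put $\lambda_{in}=\mu_{in}^2$. For a nonrandom parameter $\alpha=\alpha(n)$, the filtered approximation is

$$
x_{n,\alpha}=\sum_{i=1}^n w_{in}z_{in}\varphi_{in},\qquad w_{in}=w_\alpha(\lambda_{in}),\qquad z_{in}=\mu_{in}^{-1}\langle\mathbf d,\psi_{in}\rangle. \tag{4}
$$

Write $c_{in}=(x,\varphi_{in})$. We assume that, for some constants $0<a\le b<\infty$,

$$
a\lambda_i\le\lambda_{in}\le b\lambda_i\quad(1\le i\le n),\qquad \lim_{n\to\infty}c_{in}=(x,\varphi_i)\quad(i\ge1). \tag{5}
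$$

These conditions are part of assumption (6) of [3]. It is further assumed there that $\lambda_{in}\to\lambda_i$, that $|c_{in}|\le c\,|(x,\varphi_i)|$ for a constant $c$, and that the sampling points have dense union. None of these three assumptions will be used.

**LEMMA.** *The expected square error is $E\|x-x_{n,\alpha}\|^2=\|x\|^2-S_n+R_n$, where*

$$
S_n=\sum_{i=1}^n w_{in}(2-w_{in})\,c_{in}^2,\qquad R_n=\frac{\sigma^2}{n}\sum_{i=1}^n\frac{w_{in}^2}{\lambda_{in}}.
$$

*Proof.* Since $K_n^*\psi_{in}=\mu_{in}\varphi_{in}$, we have $z_{in}=c_{in}+\mu_{in}^{-1}\langle\boldsymbol\varepsilon,\psi_{in}\rangle$. The variable $\langle\boldsymbol\varepsilon,\psi_{in}\rangle$ has mean zero and variance $\sigma^2/n$. Hence $Ez_{in}=c_{in}$ and $Ez_{in}^2=c_{in}^2+\sigma^2/(n\lambda_{in})$. Now take expectations in

$$
\|x-x_{n,\alpha}\|^2=\|x\|^2-2\sum_{i=1}^n w_{in}c_{in}z_{in}+\sum_{i=1}^n w_{in}^2z_{in}^2.\qquad\square
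$$

**THEOREM.** *Assume* (5). *If*

$$
\alpha\to0\quad\text{and}\quad\sum_{i=1}^n\frac{w_\alpha(b\lambda_i)^2}{\lambda_i}=o(n), \tag{6}
$$

*then $E\|x-x_{n,\alpha}\|^2\to0$ as $n\to\infty$.*

*Proof.* For fixed $i$ we have $1\ge w_{in}\ge w_\alpha(a\lambda_i)\to1$, so the $i$th term of $S_n$ tends to $(x,\varphi_i)^2$. All the terms are nonnegative. Keeping only the first $N$ of them gives

$$
\liminf_{n\to\infty}S_n\ge\sum_{i=1}^N(x,\varphi_i)^2
$$

for every $N$, and so $\liminf S_n\ge\|x\|^2$ by (2). Moreover,

$$
R_n\le\frac{\sigma^2}{an}\sum_{i=1}^n\frac{w_\alpha(b\lambda_i)^2}{\lambda_i}\to0.
$$

By the Lemma, $\limsup E\|x-x_{n,\alpha}\|^2\le0$. $\square$

Now scale the equation and the data by $b^{-1/2}$, as in [3], keeping the original numbers $\lambda_i$ in (3). Let $\tilde x_{n,\alpha}$ denote the approximation (4) for the scaled problem.

**COROLLARY** (Groetsch and Vogel). *If* (3) *and* (5) *hold, then $E\|K^\dagger g-\tilde x_{n,\alpha}\|^2\to0$, and hence $E\|K^\dagger g-\tilde x_{n,\alpha}\|\to0$.*

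*Proof.* Scaling replaces $\lambda_{in}$ by $\lambda_{in}/b$ and leaves $x$, $\varphi_{in}$ and $z_{in}$ unchanged. Thus $\tilde x_{n,\alpha}$ is the approximation (4) for the filter $w_\alpha(\lambda/b)$, and for this filter (6) is exactly (3). The last assertion follows from the Cauchy–Schwarz inequality. $\square$

The same argument gives an exact criterion. Since $w(2-w)\le1$, Bessel's inequality yields $S_n\le\|x\|^2$. Therefore, whenever (5) holds and $\alpha\to0$,

$$
E\|x-x_{n,\alpha}\|^2=R_n+o(1),
$$

and $R_n\to0$ is both necessary and sufficient for mean square convergence. The case $w_\alpha\equiv1$, $\sigma=0$ shows that $K_n^\dagger K_nx\to x$. Thus the fact which [3] takes from [6] is already a consequence of (5).

## 3. Some Examples

We first give conditions under which no scaling is needed. We write $\lambda_i\asymp r_i$ if $c_1r_i\le\lambda_i\le c_2r_i$ for some positive constants $c_1,c_2$.

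**PROPOSITION.** *Assume* (3) *and* (5), *and suppose that either*

(i) *each $w_\alpha$ is concave, or*

(ii) *$\lambda_i\asymp i^{-p}$ or $\lambda_i\asymp e^{-pi}$ for some $p>0$.*

*Then $E\|x-x_{n,\alpha}\|^2\to0$.*

*Proof.* We may take $b\ge1$, and it suffices to verify (6). In case (i) this follows from the inequality $w_\alpha(b\lambda)\le b\,w_\alpha(\lambda)$, valid for nonnegative concave functions.

In case (ii), fix a positive integer $q$. For $i>q$ put $j(i)=\lfloor i/q\rfloor$ if the decay is polynomial, and $j(i)=i-q$ if it is exponential. In the first case $\lambda_{j(i)}/\lambda_i$ lies between $(c_1/c_2)q^p$ and $(c_2/c_1)(2q)^p$. In the second it lies between $(c_1/c_2)e^{pq}$ and $(c_2/c_1)e^{pq}$. If $q$ is large enough, there is therefore a constant $C$ with $b\lambda_i\le\lambda_{j(i)}\le C\lambda_i$ for all $i>q$. Since $1\le j(i)\le i$ and each value is taken at most $q$ times,

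$$
\sum_{i=1}^n\frac{w_\alpha(b\lambda_i)^2}{\lambda_i}\le\sum_{i=1}^q\frac1{\lambda_i}+Cq\sum_{j=1}^n\frac{w_\alpha(\lambda_j)^2}{\lambda_j}=o(n).\qquad\square
$$

The Tikhonov and Landweber filters fall under (i), whatever the decay of the eigenvalues. To obtain explicit conditions on $\alpha$, observe that all three filters of Section 1 satisfy $w_\alpha(\lambda)\le\min(1,\lambda/\alpha)$. Hence

$$
\sum_{i=1}^\infty\frac{w_\alpha(\lambda_i)^2}{\lambda_i}\le\sum_{\lambda_i>\alpha}\frac1{\lambda_i}+\frac1{\alpha^2}\sum_{\lambda_i\le\alpha}\lambda_i.
$$

The right side is $O(\alpha^{-(p+1)/p})$ if $\lambda_i\asymp i^{-p}$ with $p>1$, and $O(\alpha^{-1})$ if $\lambda_i\asymp e^{-pi}$ with $p>0$. Under (5), and with $\alpha\to0$, the Proposition gives the following sufficient conditions for convergence without scaling.

| Filter | $\lambda_i\asymp i^{-p}$, $p>1$ | $\lambda_i\asymp e^{-pi}$, $p>0$ |
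|---|---|---|
| Tikhonov | $\alpha^{-1}=o(n^{p/(p+1)})$ | $\alpha^{-1}=o(n)$ |
| Truncation, $\alpha=\lambda_{m+1}$ | $m=o(n^{1/(p+1)})$ | $e^{m}=o(n^{1/p})$ |
| Landweber, $m$ steps | $m=o(n^{p/(p+1)})$ | $m=o(n)$ |

The first two rows agree with [3]. The third is less restrictive than the condition $m=o(n^{1/2})$ given there. This accords with [1], where Landweber iteration is shown to attain the same rates as truncation.

Finally, we show that (3) does not imply convergence of the unscaled approximations, even under all the assumptions of [3]. Take $I=J=[0,1]$ and

$$
\varphi_l(t)=\sqrt2\sin l\pi t,\qquad \mu_l=2^{-l^2},\qquad k(s,t)=\sum_{l=1}^\infty\mu_l\varphi_l(s)\varphi_l(t),\qquad x=\sum_{l=1}^\infty\frac{\varphi_l}{l}.
$$

The kernel is continuous and $K$ is injective. Let $s_j=j/(n+1)$, so that the sampling points have dense union, and let the errors be independent and Gaussian with $\sigma>0$.

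The singular system of $K_n$ comes from a standard aliasing computation. Put $\mathbf v_l=(\varphi_l(s_j))_{j=1}^n$. The vectors $\mathbf v_1,\dots,\mathbf v_n$ are orthogonal, with $\langle\mathbf v_i,\mathbf v_i\rangle=1+1/n$. For $l>n$, the vector $\mathbf v_l$ is either zero or equal to $\pm\mathbf v_i$ for exactly one $i\le n$. Consequently

$$
K_nu=\sum_{i=1}^n(u,h_{in})\mathbf v_i,\qquad h_{in}=\mu_i\varphi_i+\sum_{l>n,\ \mathbf v_l=\pm\mathbf v_i}\pm\mu_l\varphi_l.
$$

For fixed $n$ the $h_{in}$ are orthogonal, so $\varphi_{in}=h_{in}/\|h_{in}\|$ and $\lambda_{in}=(1+1/n)\|h_{in}\|^2$. In particular, $\varphi_{in}\to\varphi_i$ and $\lambda_{in}\to\lambda_i$ as $n\to\infty$. Since $\sum_{l\ge i}\mu_l\le2\mu_i$ and $\sum_{l\ge i}\lambda_l\le2\lambda_i$, we also have

$$
\lambda_i<\lambda_{in}\le4\lambda_i,\qquad |(x,\varphi_{in})|\le 2/i=2(x,\varphi_i). \tag{7}
$$

The $\lambda_{in}$ are in decreasing order because $4\lambda_{i+1}<\lambda_i$. Thus every assumption of [3] on the discretization holds.

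Use the truncation filter with $\alpha=\lambda_m$, where $m$ is the largest integer such that $4^{m(m-1)}\le n$. Then $\alpha\to0$ and

$$
\sum_{i=1}^\infty\frac{w_\alpha(\lambda_i)^2}{\lambda_i}=\sum_{i=1}^{m-1}4^{i^2}\le2\cdot4^{(m-1)^2}\le2\cdot4^{1-m}\,n=o(n),
$$

so (3) holds, even with the sum extended to infinity. By (7), however, $\lambda_{mn}>\alpha$, and the $m$th discrete component passes the filter. Hence $(x_{n,\alpha}-x,\varphi_{mn})$ is a centered Gaussian variable with variance $\sigma^2/(n\lambda_{mn})$. When $n=4^{m(m-1)}$, this variance is at least $4^{m-1}\sigma^2$, again by (7). Along these values of $n$,

$$
E\|x-x_{n,\alpha}\|\ge\sqrt{2/\pi}\;2^{m-1}\sigma\to\infty.
$$

The scaling in the Corollary, or equivalently the factor $b$ in (6), therefore cannot be omitted in general.

## References

1. N. BISSANTZ, T. HOHAGE, A. MUNK & F. RUYMGAART, "Convergence rates of general regularization methods for statistical inverse problems and applications," *SIAM J. Numer. Anal.*, v. 45, 2007, pp. 2610–2636.
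2. M. S. CARØE, M. KARAMEHMEDOVIĆ & P. MARÉCHAL, "Interpolating between Tikhonov regularization and spectral cutoff," arXiv:2602.09505, 2026.
3. C. W. GROETSCH & C. R. VOGEL, "Asymptotic theory of filtering for linear operator equations with discrete noisy data," *Math. Comp.*, v. 49, 1987, pp. 499–506.
4. B. HARRACH, T. JAHN & R. POTTHAST, "Regularising linear inverse problems under unknown non-Gaussian white noise allowing repeated measurements," arXiv:2010.04519, 2020.
5. M. A. LUKAS, "Convergence rates for regularized solutions," *Math. Comp.*, v. 51, 1988, pp. 107–131.
6. M. Z. NASHED & G. WAHBA, "Convergence rates of approximate least squares solutions of linear integral and operator equations of the first kind," *Math. Comp.*, v. 28, 1974, pp. 69–80.
7. F. RIESZ & B. SZ.-NAGY, *Functional Analysis*, Ungar, New York, 1955.
8. C. R. VOGEL, "Optimal choice of a truncation level for the truncated SVD solution of linear first kind integral equations when data are noisy," *SIAM J. Numer. Anal.*, v. 23, 1986, pp. 109–117.
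9. G. WAHBA, "Practical approximate solutions to linear operator equations when the data are noisy," *SIAM J. Numer. Anal.*, v. 14, 1977, pp. 651–667.
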